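\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\ktc}{$(k,\tau)$-\textsc{center}}
\newcommand{\otc}{$(1,\tau)$-\textsc{center}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Binary $k$-Center under a Hard Threshold:\\ An Elementary Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given binary strings in which some entries may be missing, are there $k$ center strings such that each input agrees with some center on at least a $\tau$-fraction of its revealed entries? Dargaj, Filos-Ratsikas and Goldberg determined the complexity of this question for every fixed $k$ and every fixed rational $\tau$, using dichotomy theorems for constraint satisfaction. We give a short, elementary proof of their classification. In place of the dichotomy theorems we use a direct reduction from 3SAT and one counting lemma, which shows that for $\tau>\frac12$ a constant number of strings can dictate the values of a center on a block of positions. A variant of the lemma applies when no entries are missing. It gives NP-completeness in that setting for every $k\ge2$ and $\frac12<\tau<1$, including all the thresholds that those authors left open.
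\end{abstract}

\section{Introduction}

We consider the problem of representing $n$ binary strings by $k$ \emph{centers}. An input string may have missing entries, and it accepts a center if the two agree on at least a $\tau$-fraction of the entries that are present. The problem was introduced by \citet{DFG26} under the name \ktc. In their leading application the strings are ballots on a list of yes/no issues, the centers are delegates, and $\tau$ is the level of agreement at which a voter is prepared to hand over her vote.

Their main result locates the boundary between tractability and NP-hardness for all fixed $k$ and $\tau$. For $\tau<1$, its hardness part is derived from the theory of constraint satisfaction problems (CSPs). The purpose of this paper is to prove the same result from first principles.

\subsection{Our Contributions}

Fix an integer $k\ge1$ and a rational $\tau\in[0,1]$. A string $x\in\{0,1,\star\}^m$ \emph{reveals} the positions at which it is not $\star$. For $y\in\{0,1\}^m$, let $d_H(x,y)$ count the revealed positions of $x$ at which $y$ differs from it. If $x$ reveals $\ell$ positions, its \emph{radius} is $\lfloor(1-\tau)\ell\rfloor$, and $y$ \emph{covers} $x$ if $d_H(x,y)$ is at most this radius.

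\begin{problem}[\ktc]
Given $x_1,\dots,x_n\in\{0,1,\star\}^m$, decide whether there are centers $y_1,\dots,y_k\in\{0,1\}^m$ such that every $x_i$ is covered by at least one of them, and find such centers if they exist.
\end{problem}

Our main contribution is a new proof of the following classification, which is Table~1 of \citet{DFG26}. Statements of NP-completeness refer to the decision question.

\begin{theorem}[\citealp{DFG26}]\label{thm:main}
\ktc{} is NP-complete
\begin{itemize}
\item[-] for $k=1$ and $0<\tau<1$,
\item[-] for $k\ge2$ and $\frac12<\tau<1$,
\item[-] for $k\ge3$ and $\tau=1$,
\end{itemize}
and is solvable in polynomial time for all other $k$ and $\tau$. In the first two cases, hardness persists when every string reveals at most a constant number of positions, the constant depending on $k$ and $\tau$.
\end{theorem}

The first two cases share one reduction from 3SAT. We set aside a constant number of positions and add \emph{anchor strings} that determine all $k$ centers on these positions. The prescribed values leave one center with room for exactly two further disagreements with each clause string, so it must make one of the three literals true. They put the other centers out of reach of the clause strings altogether. The whole proof is in Section~\ref{sec:main}.

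Anchors also work for \emph{complete} strings, that is, strings without missing entries.

\begin{theorem}\label{thm:complete}
\ktc{} with complete strings is NP-complete
\begin{itemize}
\item[-] for $k=1$ and $\frac12\le\tau<1$,
\item[-] for $k\ge2$ and $\frac12<\tau<1$,
\end{itemize}
and is solvable in polynomial time for all other $k$ and $\tau$.
\end{theorem}

This contains Theorem~1 of \citet{DFG26}, where for $k\ge2$ hardness is shown only above a threshold $\tau_k^\star\in[\frac23,\frac56)$. The range $\frac12<\tau\le\tau_k^\star$ is the main open question of their paper, and Theorem~\ref{thm:complete} resolves it. The proof, in Section~\ref{sec:complete}, can be read independently of the hardness proofs in Section~\ref{sec:main}.

\subsection{Discussion and Related Work}

The only earlier proof of Theorem~\ref{thm:main} that we know of is that of \citet{DFG26}. For one center, it excludes the six polymorphisms in the theorem of \citet{Sch78}. For several centers, it passes to a CSP over the domain $\{0,1\}^k$, excludes a Siggers polymorphism, and invokes the hardness half of the finite-domain dichotomy \citep{BKW17}. We need none of these results. For the tractable cases and for $\tau=1$, their arguments are already simple, and we repeat them so that the paper is self-contained.

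With one center and complete strings, the problem is a fixed-threshold version of Closest String, shown NP-hard by \citet{FL97} through an encoding of each variable by two positions. Our Lemma~\ref{lem:formula} is a compact form of the version of that reduction, and of the padding step, given by \citet{DFG26}. The plan of keeping $k-1$ centers busy with additional strings is also theirs. They spend one outlier string on each such center. An outlier locates its center only up to the radius, so their outliers are placed more than twice the radius apart, which restricts $\tau$. Anchors locate a center exactly, so the prescribed centers need only be distinct from one another.

Using auxiliary points to hold centers in place is familiar from geometric clustering. We borrow the word ``anchor'' from one such construction, by \citet{BBC26}. The combinatorial step in our two anchor lemmas is to find a large set that is worth less than half under each of $k$ measures. This is a strict form of the existence of small \emph{agreeable sets} \citep{MS19}, after taking complements. In Lemma~\ref{lem:blocks} we obtain it by rounding a vertex of a polytope, a standard device that is used in discrepancy theory by \citet{BF81} and for consensus halving by \citet{GHIMS20}.

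\section{Technical Prerequisites}

We write $\rho=1-\tau$ throughout. A binary string is identified with the set of positions at which it equals $1$, so the Hamming distance between $A$ and $B$ is the size of the symmetric difference $A\sd B$. The identity $|A\sd B|=|A|+|B|-2|A\cap B|$ gives the following.

\begin{observation}\label{obs:half}
For finite sets $A$ and $B$, we have $|A\sd B|\le|A|$ if and only if $A$ contains at least half of the elements of $B$.
\end{observation}

We reduce from two NP-complete problems \citep{GJ79}: 3SAT, in which every clause has three literals on three distinct variables, and graph $k$-colouring for fixed $k\ge3$. Membership of \ktc{} in NP is clear, as the centers form a certificate.

Section~\ref{sec:complete} uses two more textbook facts. First, a linear function on a nonempty polytope in $\mathbb{R}^q$ attains its maximum at a vertex, and at a vertex some $q$ linearly independent defining inequalities are tight. Second, for $\epsilon>0$, the number of heads in $m$ fair coin tosses is at least $(\frac12+\epsilon)m$ with probability at most $e^{-2\epsilon^2m}$ \citep{Hoe63}.

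\section{Complexity of \texorpdfstring{$(k,\tau)$}{(k, tau)}-\textsc{center}}\label{sec:main}

We begin with the part of the reduction that does not depend on the number of centers. Let $0<\tau<1$, and let $\varphi$ be a 3SAT formula. There is one position for each variable of $\varphi$, and a set $P$ of $q$ further positions. Here $q$ is a constant, large enough that
\[
r=\lfloor\rho(q+3)\rfloor\ge2 .
\]
A center $y$ then consists of a truth assignment and a subset of $P$, which we call its \emph{trace}. Since $\rho<1$ we have $r\le q+2$, so we can fix a set $D_1\subseteq P$ of size $r-2$.

For each clause $C$, the \emph{clause string} $x_C$ is $0$ on all of $P$. At each of the three variables of $C$ it has the value that makes the corresponding literal true, and elsewhere it is $\star$. Its radius is $r$, and
\[
d_H(x_C,y)=|\text{trace of }y|+\text{number of literals of $C$ that are false under $y$}.
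\]
A clause is satisfied exactly when at most two of its literals are false, so we obtain the following.

\begin{observation}\label{obs:clause}
A center with trace $D_1$ covers $x_C$ if and only if its assignment satisfies $C$. A center whose trace has more than $r$ elements covers no clause string.
\end{observation}

All that remains is to control the traces.

\subsection{Single Center}

\begin{theorem}\label{thm:single}
\otc{} is NP-complete for $0<\tau<1$.
\end{theorem}

\begin{proof}
To the clause strings add, for each $j\in P$, a string that reveals only position $j$, with value $1$ if $j\in D_1$ and $0$ otherwise. These strings have radius $0$, so a center covers them all exactly when its trace is $D_1$. By Observation~\ref{obs:clause}, the instance can be covered if and only if $\varphi$ is satisfiable.
\end{proof}

\subsection{Multiple Centers}

Now let $k\ge2$ and $\frac12<\tau<1$, and put $s=\lfloor\rho q\rfloor$. Because $0<\rho<\frac12$, we can take the constant $q$ so large that
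\begin{equation}\label{eq:q}
2\le r<q-1\qquad\text{and}\qquad s\le \frac q2-2^k .
\end{equation}

\begin{definition}
The \emph{anchor strings} of a set $D\subseteq P$ are the strings that reveal exactly the positions in $P$ and whose set of ones is $D\sd F$ for some $F\subseteq P$ with $|F|=s$. Their radius is $s$.
\end{definition}

\begin{lemma}\label{lem:anchor}
Centers $y_1,\dots,y_k$ cover all anchor strings of $D$ if and only if one of them has trace $D$.
\end{lemma}

\begin{proof}
A center with trace $D$ is at distance $s$ from every anchor string of $D$. Conversely, suppose that the traces $Y_1,\dots,Y_k$ all differ from $D$, so that the sets $Z_i=Y_i\sd D$ are nonempty. Their Venn diagram splits $P$ into at most $2^k$ nonempty cells. From each cell, of size $a$ say, select $\lceil a/2\rceil-1$ elements. This is less than half of the cell, and altogether at least $q/2-2^k\ge s$ elements are selected. Let $F$ consist of $s$ of them.

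Each $Z_i$ is a nonempty union of cells, so $F$ contains less than half of $Z_i$. By Observation~\ref{obs:half},
\[
|(D\sd F)\sd Y_i|=|F\sd Z_i|>s\qquad\text{for all } i\in[k].
\]
Hence the anchor string given by $F$ is not covered.
\end{proof}

\begin{theorem}\label{thm:multi}
\ktc{} is NP-complete for $k\ge2$ and $\frac12<\tau<1$.
\end{theorem}

\begin{proof}
Choose distinct sets $D_2,\dots,D_k\subseteq P$ of size $q-1$, which is possible as $q\ge k$. By \eqref{eq:q} they have more than $r$ elements, and in particular they differ from $D_1$. The instance consists of the clause strings and the anchor strings of $D_1,\dots,D_k$. The number of anchor strings is at most the constant $k2^q$.

By Lemma~\ref{lem:anchor}, $k$ centers cover all anchor strings exactly when their traces are $D_1,\dots,D_k$ in some order, whatever their truth assignments are. By Observation~\ref{obs:clause}, such centers cover all clause strings exactly when the one with trace $D_1$ satisfies $\varphi$. So the instance can be covered if and only if $\varphi$ is satisfiable.
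\end{proof}

In both theorems every string reveals at most $q+3$ positions. The other values of $k$ and $\tau$ are handled as in \citet{DFG26}.

\begin{observation}\label{obs:edge}
Every instance can be covered if $\tau=0$, or if $k\ge2$ and $\tau\le\frac12$. For $\tau=1$, \ktc{} is solvable in polynomial time if $k\le2$ and is NP-complete if $k\ge3$.
\end{observation}

\begin{proof}
Any center works for $\tau=0$. For $\tau\le\frac12$, every string is covered by $0^m$ or by $1^m$.

For $\tau=1$, join two strings by an edge if they reveal different values at a common position. A set of strings can share a center exactly when it is independent in this graph, and a center is then obtained by merging their revealed entries. The task is therefore to colour the graph with $k$ colours, which takes polynomial time for $k\le2$. Moreover, every graph arises in this way: take a string for each vertex and a position for each edge, revealed only by its two endpoints, as $0$ and $1$ respectively. This gives hardness for $k\ge3$.
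\end{proof}

Theorems~\ref{thm:single} and~\ref{thm:multi} and Observation~\ref{obs:edge} together prove Theorem~\ref{thm:main}.

\section{Special Case: Complete Strings}\label{sec:complete}

From now on all strings are complete, and we treat them as subsets of $[m]$. For $\tau=1$, an instance can be covered exactly when it has at most $k$ distinct strings. For $k\ge2$ and $\tau\le\frac12$, the centers $0^m$ and $1^m$ still cover everything. We prove the remaining cases of Theorem~\ref{thm:complete} below.

\subsection{Single Center}

Let $\frac12\le\tau<1$ and write $\rho=s/q$ with positive integers $s$ and $q$, not necessarily coprime. Thus $q\ge2s$. Given a 3SAT formula $\varphi$, add unused variables so that some variable $t$ occurs in no clause and the number of variables is $N=sb$ for an integer $b$. Set $m=qb$, so that all strings have radius $\rho m=N$.

Since $m\ge2N$, we may identify the set $L$ of all $2N$ literals with a subset of $[m]$. Viewing clauses as sets of literals, we define the \emph{formula strings} to be
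\[
\emptyset,\qquad L,\qquad \{v,\bar v\}\ \text{ for each variable } v,\qquad C\cup\{t\}\ \text{ for each clause } C .
\]

\begin{lemma}\label{lem:formula}
One center can cover all formula strings if and only if $\varphi$ is satisfiable. Hence \otc{} with complete strings is NP-complete for $\frac12\le\tau<1$.
\end{lemma}

\begin{proof}
Replacing a center $Y$ by $Y\cap L$ does not increase its distance to any formula string, so it suffices to consider $Y\subseteq L$. Such a center covers both $\emptyset$ and $L$ exactly when $|Y|=N$. In that case, by Observation~\ref{obs:half}, it covers a string $X$ exactly when it contains at least half of $X$.

A center covering all formula strings therefore contains a literal of each variable, and exactly one because $|Y|=N$. It also contains two of the four elements of each $C\cup\{t\}$, and hence a literal of $C$. So it is a satisfying assignment. Conversely, take a satisfying assignment with $t$ true. Its $N$ true literals include at least half of each pair $\{v,\bar v\}$ and of each set $C\cup\{t\}$, so they form a covering center.
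\end{proof}

For smaller thresholds we recall the algorithm of \citet{DFG26}.

\begin{observation}\label{obs:random}
\otc{} with complete strings is solvable in polynomial time for $\tau<\frac12$.
\end{observation}

\begin{proof}
Let $\epsilon=\frac12-\tau$, and let $E$ be the expected number of strings not covered by a uniformly random center. This expectation is a sum of $n$ binomial tails, also after conditioning on some bits of the center, so it can be computed in polynomial time. If $E<1$, fix the bits one at a time without ever increasing the conditional expectation. The resulting center leaves no string uncovered. If $E\ge1$, then Hoeffding's inequality gives $1\le ne^{-2\epsilon^2m}$. Hence $2^m\le n^{1/(2\epsilon^2)}$, and we can try all centers.
\end{proof}

\subsection{Multiple Centers}

Let $k\ge2$ and $\frac12<\tau<1$. Since $s/q=\rho<\frac12$, multiplying $s$ and $q$ by a suitable constant ensures that
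\begin{equation}\label{eq:sq}
q>2(s+k).
\end{equation}
We use the construction above with these values of $s$ and $q$, adding enough unused variables that $N\ge k$. There are now exponentially many strings at distance $N$ from a given set, so we cannot use them all as anchors. A constant number of them will do.

\begin{definition}
Partition $[m]$ into $q$ blocks $B_1,\dots,B_q$ of size $b$. The \emph{block anchors} of a set $D\subseteq[m]$ are the $\binom qs$ strings $D\sd F$, where $F$ is a union of $s$ blocks.
\end{definition}

\begin{lemma}\label{lem:blocks}
Centers $Y_1,\dots,Y_k$ cover all block anchors of $D$ if and only if one of them equals $D$.
\end{lemma}

\begin{proof}
Every block anchor is at distance $sb=N$ from $D$, so $D$ covers them all. Conversely, suppose that the sets $Z_i=Y_i\sd D$ are all nonempty. Let $\alpha=(s+k)/q$, which is less than $\frac12$ by \eqref{eq:sq}, and consider the polytope
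\[
\Big\{z\in[0,1]^q:\ \sum_{j=1}^q z_j\,|B_j\cap Z_i|\le\alpha|Z_i|\ \text{ for all } i\in[k]\Big\}.
\]
It contains $(\alpha,\dots,\alpha)$, so it has a vertex $z$ with $\sum_j z_j\ge\alpha q=s+k$. Among $q$ linearly independent inequalities that are tight at $z$, at least $q-k$ have the form $z_j\ge0$ or $z_j\le1$. Thus at most $k$ coordinates of $z$ are fractional, and so at least $s$ coordinates equal $1$.

Let $F$ be the union of $s$ blocks $B_j$ with $z_j=1$. For every $i$ we have $|F\cap Z_i|\le\alpha|Z_i|<\frac12|Z_i|$. Observation~\ref{obs:half} gives $|(D\sd F)\sd Y_i|=|F\sd Z_i|>|F|=N$, so $D\sd F$ is not covered.
\end{proof}

\begin{theorem}\label{thm:multi-complete}
\ktc{} with complete strings is NP-complete for $k\ge2$ and $\frac12<\tau<1$.
\end{theorem}

\begin{proof}
Let $P=[m]\setminus L$. By \eqref{eq:sq}, $|P|=(q-2s)b>2k\ge4$. Choose distinct sets $D_2,\dots,D_k$, each consisting of $P$ and $N$ elements of $L$, which is possible as $\binom{2N}{N}\ge N\ge k$. No $D_i$ covers a formula string. Indeed, its distance from $L$ is $N+|P|>N$. Every other formula string has at most four elements, so its distance from $D_i$ is at least $N+|P|-4>N$.

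The instance consists of the formula strings and the block anchors of $D_2,\dots,D_k$, and it is constructed in polynomial time. By Lemma~\ref{lem:blocks}, $k$ centers cover all block anchors exactly when $D_2,\dots,D_k$ are among them. The formula strings are then left to the one remaining center. By Lemma~\ref{lem:formula}, it can cover them if and only if $\varphi$ is satisfiable.
\end{proof}

This completes the proof of Theorem~\ref{thm:complete}.

\section{Discussion and Future Work}

Comparing Theorems~\ref{thm:main} and~\ref{thm:complete} shows that, unless $\mathrm{P}=\mathrm{NP}$, missing entries change the complexity of \ktc{} in exactly two regions: $k=1$ with $0<\tau<\frac12$, and $k\ge3$ with $\tau=1$.

We have made no effort to keep the constants small. In Theorem~\ref{thm:multi}, the bound on the number of revealed positions per string depends on both $k$ and $\tau$, whereas the instances of \citet{DFG26} achieve a bound depending on $\tau$ alone. It would be interesting to know how few strings suffice to fix one of $k$ centers exactly. Finally, we have treated only the question of covering all strings, and not the approximation and parameterized questions that \citet{DFG26} also discuss.

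\end{document}
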